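# Sharp Limits of Distributed Averaging for Conditional Quantiles in Sobolev Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many machines the divide-and-conquer method can use to learn a conditional quantile in a reproducing kernel Hilbert space (RKHS), when the local outputs are averaged but the local estimator is arbitrary. As in Lian (2022), we assume a source condition, a sup-norm condition, and an error density that is bounded, Lipschitz, and bounded away from zero at the quantile. For periodic Sobolev kernels, we prove that no local estimator, however it is debiased, keeps the minimax rate for $N$ observations with more than order $\sqrt N\log N$ machines. For every kernel satisfying the sup-norm condition, we construct a local estimator, tuned with the parameters of the model, that keeps the rate up to this order. The Sobolev limit is thus exact, including the logarithm, and does not depend on the smoothness of the quantile function. We also determine the critical exponent for error densities of any Hölder smoothness.

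## 1 Introduction

The simplest way to learn from $N$ observations held on $m$ machines is to compute an estimator on each machine and average the results. Averaging reduces the variance but leaves the bias unchanged, so the full-sample rate survives only while the local bias is small. For least squares in an RKHS, the admissible $m$ was studied by Zhang et al. (2015), Lin et al. (2017) and Shang and Cheng (2017). In parametric problems, correcting the local bias can permit more machines (Zhang et al., 2013), although Shamir et al. (2014) gave examples where this correction fails.

For nonparametric quantile regression, Lian (2022) proved that the average of Tikhonov-regularized estimators attains the optimal rate when $m$ is at most a certain power of $N$. The exponent is always below $1/2$, and it is not positive if the target is only assumed to lie in the RKHS. Volgushev et al. (2019) gave sufficient conditions and necessary conditions for averages of ordinary regression quantiles; for splines of dimension $d$, their sufficient condition requires $m=o(\sqrt{N/d})$. More recent kernel methods use repeated communication (Wang et al., 2024; Chang et al., 2026). These results concern particular estimators, and leave open how far a single average can go with a better local estimator.

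We answer this question for Sobolev kernels. Under Lian's assumptions, the largest possible number of machines has order $\sqrt N\log N$. The lower bound holds in probability for every local estimator, even when the design is known. The upper bound holds for general kernels with the sup-norm property and does not require knowledge of the design. There is no such limit for a conditional mean under a known design, since the usual series estimator is already an average of one-observation statistics.

Our proofs draw on several earlier ideas. The cost of bias reduction was studied by Doss and Sethuraman (1989) and Derumigny and Schmidt-Hieber (2023). Polynomial approximation, and the resulting effective sample size $n\log n$, come from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). Estimating Taylor expansions with independent copies is also established (Nemirovski, 2000; Koltchinskii and Li, 2023), as are density-weighted refinements of a quantile estimator (Chen et al., 2019). The main new device is a quantile score in which each spectral band has its own smoothing bandwidth, modelled on the telescoping formula of Bony (1981) and Meyer (1981). Section 2 states and proves the two bounds, Section 3 compares exponents, and Section 4 concludes. The lemmas are proved in the Appendix.

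## 2 Averaging conditional quantile estimators in the RKHS

Fix $\tau\in(0,1)$. We observe $N=mn$ independent copies of $(x,y)$, where $x\in[0,1]$ has law $\rho_X$ and $f_0(x)$ is the conditional $\tau$-quantile of $y$. The error $y-f_0(x)$ has conditional density $\gamma(\cdot|x)$, and we write $\gamma(x)=\gamma(0|x)$. The norm and inner product of $L^2(\rho_X)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $\mathcal H\subset L^2(\rho_X)$ be a separable RKHS with measurable kernel $K$, and let $\mathcal Lf=\int K(x,\cdot)f(x)\,d\rho_X(x)$.

Machine $j$ holds a subsample $D_j$ of size $n$. A *local rule* is any measurable map $T$ from $n$ observations to $L^2$, possibly depending on $n$ and $m$. The distributed estimator is

$$\bar f=\frac1m\sum_{j=1}^mT(D_j).$$

For a given kernel and constants $\alpha>1$, $r\in[0,1/2]$ and $\nu,R,A>0$, let $\mathcal P$ be the class of laws satisfying the following conditions.

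(B1) $f_0=\mathcal L^rg$ with $\|g\|_{\mathcal H}\le R$.

(B2) $\|f\|_\infty\le A\|f\|^{1-1/\alpha}\|f\|_{\mathcal H}^{1/\alpha}$ for all $f\in\mathcal H$.

(B3) For every $x$, $\gamma(0|x)\ge1/A$ and $\|\gamma(\cdot|x)\|_{C^\nu}\le A$.

The $C^\nu$ norm bounds the derivatives of orders $0,\dots,k=\lceil\nu\rceil-1$ and the $(\nu-k)$-Hölder constant of the $k$th derivative. Conditions (B1) and (B2) are Lian's source and sup-norm conditions, and Lian's density condition corresponds to $\nu=1$. No entropy condition is needed, and the density need not be smooth in $x$. Put

$$\beta=(2r+1)\alpha>1,\qquad \varepsilon(t)=t^{-\beta/(2\beta+2)},$$

so that $\varepsilon(N)$ is the full-sample rate. Positive constants $c,C$ may change between lines and never depend on $n$, $m$ or the law in $\mathcal P$.

The lower bound uses the periodic Sobolev kernel

$$K(x,x')=1+2\sum_{k\ge1}k^{-\alpha}\cos 2\pi k(x-x').\tag{1}$$

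With the uniform design, it satisfies the eigenvalue, entropy and sup-norm conditions of Lian (2022).

**Theorem 1** *Let $K$ be given by (1), and let $A$ be sufficiently large in terms of $\alpha,\tau,\nu$. Fix $a\in(0,1)$ and put $\bar n=\max(n,\lceil N^a\rceil)$. There is $c>0$ such that, for all large $N$, every $m$ and every local rule,*

$$\sup_{P\in\mathcal P}P\Big(\|\bar f-f_0\|\ge c\max\big\{\varepsilon(N),\ \varepsilon(\bar n\log\bar n)^{1+\nu},\ \bar n^{-(1+a)\beta/2}\big\}\Big)\ge\frac1{100}.$$

*The supremum may be restricted to the uniform design and infinitely differentiable error densities.*

We need two lemmas. The first converts accuracy in probability into a bound on a bias.

**Lemma 1** *Let $T_1,\dots,T_m$ be i.i.d. in a separable Hilbert space. Suppose that $\|f\|\le m\delta$ and $P(\|m^{-1}\sum_jT_j-f\|>\delta)\le1/100$. Then $\big\|E[T_1I\{\|T_1\|\le6m\delta\}]-f\big\|\le13\delta$.*

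**Lemma 2** *There is an absolute constant $C$ such that, for every integer $M\ge1$, some real numbers $w_{-M},\dots,w_M$ satisfy*

$$\sum_iw_ii^q=0\quad(0\le q\le M),\qquad\sum_i(-1)^iw_i=1,\qquad\sum_i(1+|i|)^4w_i^2\le C.$$

**Sketch of Proof of Theorem 1.** On each cell of a partition, we move probability from one tail of the response to the other. The mean of a bounded local rule is almost a polynomial of degree $\log n$ in the amount moved. A small ripple in the density makes the quantile oscillate faster than such a polynomial can follow.

**Proof of Theorem 1.** *Step 1: building blocks.* Take the uniform design. Then (B1) says that $|f_0|_\beta\le R$, where $|f|_\beta^2=\sum_{k\in\mathbb Z}\max(1,|k|)^\beta|\widehat f_k|^2$. For a fixed integer $q\ge\beta/2$, splitting this sum at $|k|=\lambda\ge1$ gives

$$|f|_\beta\le\lambda^{\beta/2}\big(\|f\|+\lambda^{-q}\|f^{(q)}\|\big).\tag{2}$$

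Fix a smooth $\varphi$ with compact support in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/3,2/3]$. Divide $[0,1]$ into $J$ equal cells, and let $\varphi_k$ be the rescaled copy of $\varphi$ on cell $k$. For a small constant $\eta>0$, set

$$h=\eta J^{-\beta/2},\qquad u_z=h\sum_{k=1}^Jz_k\varphi_k.$$

Call $z$ *admissible* if $\sum_kz_k^2\le5J$. In that case $\|u_z\|\le3h$, and (2) with $\lambda=J$ gives $|u_z|_\beta\le R/2$ when $\eta$ is small.

Choose three smooth, compactly supported functions as follows.

- $p_0$ is a density with $\tau$-quantile zero, equal to a constant $p>0$ on $[-3,3]$.
- $p_1$ is odd and supported in $\{1\le|y|\le3\}$, with $\int_0^\infty p_1=p$.
- $p_2$ is even, supported in $[-3,3]$ and equal to $p$ on $[-1,1]$, with $\int_0^\infty p_2=0$.

For $|u|,|v|$ at most a small constant $t_0$, the function $p_0+up_1+vp_2$ is a density that is at least $p/2$ on $[-3,3]$. Its distribution function on $[-1,1]$ is $\tau+p((1+v)y-u)$, so its $\tau$-quantile is $u/(1+v)$.

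*Step 2: the first term.* Take $J=\lceil N^{1/(\beta+1)}\rceil$ and the conditional densities $p_0+u_z(x)p_1$ for $z\in\{0,1\}^J$. The Kullback–Leibler divergence between any two $N$-sample laws is at most $CNh^2\le C\eta^2J$. By the Varshamov–Gilbert bound, at least $2^{J/8}$ of the quantile functions $u_z$ are pairwise $ch$ apart. For small $\eta$, Fano's inequality (Tsybakov, 2009, Chapter 2) shows that every estimator errs by at least $c\,\varepsilon(N)$ with probability at least $1/2$ under one of these laws.

In Steps 3 and 4 we write $n$ for $\bar n$, and $T$ is any statistic of $n$ observations with $\|T\|\le n^{1/a}$.

*Step 3: the bias behind the second term.* Take $M=\lceil\log n\rceil$ and $J=\lceil(nM)^{1/(\beta+1)}\rceil$. Then $h\asymp\varepsilon(n\log n)$ and $nh^2/J\le\eta^2/M$. For admissible $z\in\{-M,\dots,M\}^J$, draw $y^*$ from $p_0+u_z(x)p_1$, which is a density because $hM\to0$. Put

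$$y=Q(y^*),\qquad Q(t)=t+h^{1+\nu}\cos(\pi t/h).$$

For large $n$, $Q$ is an increasing bijection, so $f_0=Q\circ u_z$ and $\|f_0\|\le4h$.

These laws belong to $\mathcal P$. Indeed, (2) with $\lambda=JM$ gives

$$|f_0-u_z|_\beta\le Ch^{1+\nu}(JM)^{\beta/2}\le Ch^\nu M^{\beta/2}\to0,$$

which proves (B1). After rescaling by $h$, the inverse function theorem bounds the $k$th derivative of $Q^{-1}(t)-t$ by $C_kh^{1+\nu-k}$ for every $k$. This function therefore has bounded $C^{1+\nu}$ norm, and so does the conditional distribution function of $y$. The density at the quantile is at least $p/2$. This proves (B3).

Fix a cell $k$, and fix the other coordinates of $z$ with $\sum_{k'\ne k}z_{k'}^2\le4J$. Every value of $z_k$ is then admissible, since $M^2\le J$. Let $X$ be the mean of the function $T$ over the middle third of the cell, so that $|X|\le\sqrt{3J}\,n^{1/a}$. Write $E_0$ for expectation when $z_k=0$. The expectation of $X$ when $z_k=t$ is

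$$\mu(t)=E_0\Big[X\prod_{i=1}^n(1+t\zeta_i)\Big],\qquad \zeta_i=h\varphi_k(x_i)p_1(y_i^*)/p.$$

Here $E_0\zeta_i=0$ and $E_0\zeta_i^2\le Ch^2/J$. For complex $t$, the Cauchy–Schwarz inequality gives

$$|\mu(t)|\le\sqrt{3J}\,n^{1/a}\big(1+|t|^2E_0\zeta_1^2\big)^{n/2}.\tag{3}$$

On the circle $|t|=M/\eta$ this is at most $n^{1+1/a}e^{CM}$, with $C$ independent of $\eta$. By Cauchy's estimates, $\mu$ differs on $[-M,M]$ from its Taylor polynomial of degree $M$ by at most

$$n^{1+1/a}e^{CM}\sum_{q>M}\eta^q\le n^{-(1+\nu)}=o(h^{1+\nu}),$$

provided $\eta$ is small enough.

When $z_k=i$, the quantile on the middle third equals $Q(hi)=hi+(-1)^ih^{1+\nu}$. Lemma 2, which also implies $\sum_i|w_i|\le C$, yields

$$\sum_iw_i\{Q(hi)-\mu(i)\}=(1+o(1))h^{1+\nu}.$$

Let $\omega$ be the probability on $\{-M,\dots,M\}$ with $\omega_i\propto(1+|i|)^{-4}$. By Cauchy–Schwarz,

$$\sum_i\omega_i\{Q(hi)-\mu(i)\}^2\ge ch^{2+2\nu}.\tag{4}$$

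Now draw all the $z_k$ independently from $\omega$. The second moment of $\omega$ is less than $2$, so for each $k$ the event $\sum_{k'\ne k}z_{k'}^2\le4J$ has probability at least $1/2$. The integral of $(ET-f_0)^2$ over cell $k$ is at least $\{Q(hz_k)-\mu(z_k)\}^2/(3J)$. Summing (4) over the cells gives

$$\max_{z\text{ admissible}}\|ET-f_0\|\ge ch^{1+\nu}.\tag{5}$$

*Step 4: the bias behind the third term.* Take instead $J=\lceil n^{1+a}\rceil$, so that $h\asymp n^{-(1+a)\beta/2}$. On cell $k$ use the conditional density $p_0+h\varphi_k(x)p_1+v_kp_2$, with $v_k\in[0,t_0]$. The quantile is $f_0=h\sum_k\varphi_k/(1+v_k)$, and by Step 1 the law belongs to $\mathcal P$.

Fix all coordinates but $v_k$, and define $X$ as before. Its mean $\mu(v_k)$ satisfies (3), now with $\zeta=I\{x\in\text{cell }k\}\,p_2(y)/(p+h\varphi_k(x)p_1(y))$ and $E_0\zeta^2\le C/J$. Cauchy's estimates on $|t|=n^{a/2}$ show that, on $[0,t_0]$, $\mu$ is within $o(h)$ of a polynomial whose degree depends only on $a$ and $\beta$. The function $1/(1+t)$ has positive $L^2[0,t_0]$ distance from the polynomials of that degree. Hence

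$$\int_0^{t_0}\{\mu(t)-h/(1+t)\}^2dt\ge ch^2.$$

Averaging over independent uniform $v_k$ and summing over the cells gives

$$\sup_v\|ET-f_0\|\ge ch.\tag{6}$$

*Step 5: from bias to probability.* If the first term of the maximum is the largest, Step 2 applies. If the second is the largest, then $N\ge\bar n^{1+\nu}$, so $m\ge\bar n^\nu$, and we use the family of Step 3. If the third is the largest, then $m\ge\bar n^\beta$, and we use the family of Step 4.

Let $\delta$ be $1/14$ of the right side of (5) or (6), respectively. In both cases $\|f_0\|\le4h\le m\delta$ for large $N$. Suppose that a local rule had $P(\|\bar f-f_0\|>\delta)\le1/100$ throughout the family. By Lemma 1, the statistic $TI\{\|T\|\le6m\delta\}$ would have bias at most $13\delta$ throughout the family. It uses at most $\bar n$ observations and is bounded by $N\le\bar n^{1/a}$. This contradicts (5) or (6). $\square$

We turn to the matching estimator. Suppose that $\nu<\beta$ and put

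$$d_*=(n\log n)^{(1+\nu)/(\beta+1)}.$$

Then $d_*\le n^{1-\kappa}$ for some $\kappa>0$ and all large $n$. The next lemma supplies a preliminary estimate and data-driven spectral spaces.

**Lemma 3** *Assume (B1)–(B3) and $\nu<\beta$. From $2\lfloor n/3\rfloor$ observations one can compute $\check f\in\mathcal H$ and a positive finite-rank operator $\widehat{\mathcal L}$ on $\mathcal H$ with the following properties. For real $j\ge1$, let $\Pi_j$ be its spectral projection onto the eigenvalues at least $j^{-\alpha}$, with range $V_j$. Put $\langle v,w\rangle_*=\langle\widehat{\mathcal L}v,w\rangle_{\mathcal H}$. For some $c_1>0$ and all large $n$, with probability at least $1-\exp(-n^{c_1})$, the following hold for all $1\le j\le d_*$ and $v,w\in V_j$:*

*(a) $\|v\|_*\asymp\|v\|$, $\ \|v\|_\infty\le C\sqrt j\|v\|$, and $\dim V_j\le Cj$;*

*(b) $|\langle v,w\rangle_*-\langle\gamma v,w\rangle|\le n^{-c_1}\|v\|\|w\|$;*

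*(c) $\|f_0-\Pi_jf_0\|\le Cj^{-\beta/2}$ and $\|f_0-\Pi_jf_0\|_\infty\le Cj^{(1-\beta)/2}$;*

*(d) $\|\Pi_j(\check f-f_0)\|\le n^{-c_1}$.*

**Theorem 2** *Let $K$ be any kernel as above, and let $0<\nu<\beta$. For all $n\ge2$ and $m\ge1$ there is a local rule, depending only on $K,n,m,\tau$ and the constants in (B1)–(B3), such that*

$$\sup_{P\in\mathcal P}\big(E\|\bar f-f_0\|^2\big)^{1/2}\le C\big\{\varepsilon(N)+\varepsilon(n\log n)^{1+\nu}\big\}.$$

**Remark 1** *The choice $\nu=1$ is allowed for every $\alpha>1$ and $r\in[0,1/2]$. The additional error is then the square of the optimal rate for $n\log n$ observations.*

**Sketch of Proof of Theorem 2.** We repeatedly apply a Newton step to the *mean* of the current estimator. This requires a nearly unbiased estimate of the quantile score at that unknown mean, which a Taylor series provides once the score is smoothed. High spectral bands are noisy and need a large bandwidth. They carry little signal, however, so smoothing them causes little error. A fixed number of steps suffices, all on one machine.

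**Proof of Theorem 2.** For bounded $n$ take $T=0$, so assume that $n$ is large. Until Step 5, condition on the observations used in Lemma 3 and assume that its conclusions hold. The projections $\Pi_j$ are also orthogonal for $\langle\cdot,\cdot\rangle_*$, so by (a) they are uniformly $L^2$-bounded on $V_{d_*}$. Put $\nu_1=\min(\nu,1)$ and $M=\lceil\log n\rceil$.

Call $U$ a *$(d,\ell)$-estimator* if it uses $\ell$ fresh observations, takes values in $V_d$, and satisfies

$$\|EU-f_0\|\le Cd^{-\beta/2},\qquad\operatorname{Var}\langle U,g\rangle\le C\|g\|^2/\ell\quad\text{for all }g\in L^2.\tag{7}$$

*Step 1: the schedule.* Define

$$c_0=\min\Big\{\frac{2c_1}\beta,\frac1{\beta+1}\Big\},\qquad c_2=\min\Big\{c_1,\frac{\nu_1c_0(\beta-1)}2\Big\},\qquad D=\Big\lceil\frac\beta{2c_2}\Big\rceil.$$

For $0\le t\le D$, put

$$d_t=n^{c_0}(d_*n^{-c_0})^{t/D},\qquad\ell_t=(10M)^t\Big\lfloor\frac n{3(10M)^D}\Big\rfloor.$$

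By (c) and (d), the nonrandom function $\Pi_{d_0}\check f$ is a $(d_0,\ell_0)$-estimator. We will turn a $(d_t,\ell_t)$-estimator $U$ into a $(d_{t+1},\ell_{t+1})$-estimator. The constant in (7) may grow, but only $D$ times.

Write $(d,\ell)$ and $(d',\ell')$ for these two pairs, and set $J=(\ell M^2)^{1/(\beta+1)}$. Then

$$n^{-c_2}d^{-\beta/2}+J^{-(1+\nu)\beta/2}+n^{-\beta}\le C(d')^{-\beta/2}.\tag{8}$$

The first term is covered by $d'/d\le n^{1/D}$ and the third by $d'\le n$. For the second, $J^{1+\nu}\asymp d_*$ at the last step. At earlier steps, $J^{1+\nu}$ is smaller than $d_*$ by a power of $\log n$, whereas $d'$ is smaller by a power of $n$.

*Step 2: a score with several bandwidths.* Let $L\ge0$ be the least integer with $2^LJ\ge d$. For $0\le k\le L$, put

$$j_k=\min(2^kJ,d),\qquad\theta=EU,\qquad\theta_k=\Pi_{j_k}\theta,$$

so that $\theta_L=\theta$. Comparing $\theta$ with $\Pi_df_0$ and using (a), (c) and (7), we obtain

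$$\|\theta_k-f_0\|\le Cj_k^{-\beta/2},\qquad\|\theta-f_0\|_\infty\le Cd^{(1-\beta)/2}.\tag{9}$$

The functional $v\mapsto(\Pi_{j_k}v)(x)$ has norm at most $C\sqrt{j_k}$ on $V_d$. Thus, for every $x$ and a known constant $C'$,

$$\operatorname{Var}(\Pi_{j_k}U)(x)\le\sigma_k^2:=C'2^kJ/\ell.$$

Define the bandwidths $h_k=\sigma_k/(\eta M)$. Then $h_k\asymp2^{k/2}J^{-\beta/2}$, and $\sigma_L,h_L\le n^{-\kappa/3}$ for large $n$. We can therefore fix $\eta>0$ so small that

$$(3e\eta)^M\le n^{-\beta-1},\qquad h_L^{\min(\nu_1,1/2)}e^{4\eta M}\le n^{-c}.\tag{10}$$

Let $\chi$ be a real, even Schwartz function whose Fourier transform $\int\chi(t)e^{-\mathrm i\xi t}dt$ is supported in $[-1,1]$ and equals $1$ near zero. Put $\psi(t)=\tau-I\{t\le0\}$ and $G(t)=E[\psi(y-t)|x]$, suppressing $x$. Let $\psi_h$ and $G_h$ be their convolutions with $h^{-1}\chi(\cdot/h)$. For $h\le1$, uniformly in $x$ and $q$,

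$$|G_h-G|\le Ch^{1+\nu},\qquad|G_h'-G'|\le Ch^\nu,\qquad|G_h^{(q)}|\le Ch^{1+\nu_1-q}\quad(q\ge2),\tag{11}$$

$$\int(\psi_h-\psi)^2\le Ch,\qquad\int(\psi_h^{(q)})^2\le Ch^{1-2q}\quad(q\ge1).\tag{12}$$

The first two bounds in (11) follow from (B3) and the vanishing moments of $\chi$. The third follows for $q=2$ from $\int\chi'=0$. It extends to $q>2$ by Bernstein's inequality $\|g'\|_\infty\le\|g\|_\infty/h$ for bounded $g$ with spectrum in $[-1/h,1/h]$. Scaling and Plancherel's identity give (12).

Set

$$\Psi_k(y,t)=\psi_{h_k}(y-t)-\psi_{h_{k+1}}(y-t)\quad(k<L),\qquad\Psi_L(y,t)=\psi_{h_L}(y-t),$$

and let $\bar\Psi_k(t)=E[\Psi_k(y,t)|x]$. Rearranging the sum gives

$$s^\circ:=\sum_{k=0}^L\bar\Psi_k(\theta_k)=G_{h_0}(\theta_0)+\sum_{k=1}^L\{G_{h_k}(\theta_k)-G_{h_k}(\theta_{k-1})\}.$$

Without smoothing, the right side telescopes to $G(\theta)$. By (9), (11) and $\nu<\beta$,

$$\begin{aligned}\|s^\circ-G(\theta)\|&\le Ch_0^{1+\nu}+C\sum_{k=1}^Lh_k^\nu\|\theta_k-\theta_{k-1}\|\\&\le CJ^{-(1+\nu)\beta/2}\sum_{k\ge0}2^{k(\nu-\beta)/2}\le CJ^{-(1+\nu)\beta/2}.\end{aligned}\tag{13}$$

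*Step 3: estimating this score.* Compute independent copies $U_1,\dots,U_{5M}$ of $U$, and put $U_{kl}=\Pi_{j_k}U_l$. Let $\widetilde\theta_k(x)$ be a median of the $4M$ values $U_{kl}(x)$ with $l>M$. Let $\mathcal F$ be the $\sigma$-field generated by those $4M$ copies. Define

$$S(x,y)=\sum_{k=0}^L\sum_{q=0}^{M-1}\frac{\partial_t^q\Psi_k(y,\widetilde\theta_k(x))}{q!}\prod_{l=1}^q\{U_{kl}(x)-\widetilde\theta_k(x)\}.$$

Let $s(x)$ be its integral over the conditional law of $y$. This is the same expression with $\bar\Psi_k$ in place of $\Psi_k$.

If the median is more than $u\sigma_k$ from $\theta_k(x)$, then so are at least $2M$ of the copies. By Chebyshev's inequality this has probability at most $\binom{4M}{2M}u^{-4M}\le(2/u)^{4M}$. Integrating the tail gives, at every $x$,

$$E|\widetilde\theta_k-\theta_k|^{2M}\le2(2\sigma_k)^{2M}\le(3\sigma_k)^{2M}.\tag{14}$$

For $q\le M$, conditioning on $\mathcal F$ and applying Minkowski's inequality yields

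$$E\prod_{l=1}^q(U_{kl}-\widetilde\theta_k)^2\le E\{\sigma_k^2+(\widetilde\theta_k-\theta_k)^2\}^q\le(4\sigma_k)^{2q}.\tag{15}$$

To bound the second moment of $S$, integrate each term first over $y$, using the bounded density and (12). Then use (15) and (10). For every $x$,

$$\{E[S^2|x]\}^{1/2}\le C+C\sum_{k=0}^Lh_k^{1/2}\sum_{q\ge0}\frac{(4\eta M)^q}{q!}\le C.\tag{16}$$

Next, $E[s|\mathcal F]$ is the sum over $k$ of the Taylor polynomials of $\bar\Psi_k$ about $\widetilde\theta_k$, evaluated at $\theta_k$. By (11) and (14), each remainder has root mean square at most $C(3\eta M)^M/M!\le C(3e\eta)^M$. Since $L\le C\log n$, (10) gives

$$E\big\|E[s|\mathcal F]-s^\circ\big\|^2\le n^{-2\beta}.\tag{17}$$

*Step 4: the Newton step.* Let $B(x,x')$ be the reproducing kernel of $V_{d'}$ under $\langle\cdot,\cdot\rangle_*$. With $5M\ell$ further observations, set

$$U'=U_1+\frac1{5M\ell}\sum_{i=1}^{5M\ell}S(x_i,y_i)B(x_i,\cdot).$$

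This estimator takes values in $V_{d'}$ and uses $10M\ell=\ell'$ observations. The self-adjoint operator $\mathcal Bg=\int B(x,\cdot)g(x)\,d\rho_X(x)$ satisfies $\langle\mathcal Bg,v\rangle_*=\langle g,v\rangle$ for $v\in V_{d'}$. Thus (a) and (b) give

$$\|\mathcal Bg\|\le C\|g\|,\qquad\|\mathcal B(\gamma v)-v\|\le Cn^{-c_1}\|v\|\quad(v\in V_{d'}).\tag{18}$$

We first bound the bias. By (B3), $|G(\theta)-\gamma\cdot(f_0-\theta)|\le C|f_0-\theta|^{1+\nu_1}$. By (9), this error has $L^2$ norm at most $Cn^{-c_2}d^{-\beta/2}$. Since $EU'=\theta+\mathcal BEs$, equations (8), (13) and (17) give

$$\big\|EU'-\theta-\mathcal B\{\gamma\cdot(f_0-\theta)\}\big\|\le C(d')^{-\beta/2}.$$

Write $f_0-\theta=(\Pi_{d'}f_0-\theta)+(f_0-\Pi_{d'}f_0)$. The first summand lies in $V_{d'}$ and has norm at most $Cd^{-\beta/2}$. Applying (18), (c) and (8), we conclude that $\|EU'-f_0\|\le C(d')^{-\beta/2}$.

For the variance, fix $g$ with $\|g\|=1$ and put $w=\mathcal Bg$. Conditioning on all the copies and using (16),

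$$\operatorname{Var}\langle U',g\rangle\le C/\ell'+\operatorname{Var}Y,\qquad Y=\langle U_1,g\rangle+\langle s,w\rangle.$$

By (17), $\operatorname{Var}E[Y|\mathcal F]\le Cn^{-2\beta}$. Given $\mathcal F$, the variable $Y$ is affine in each of $U_1,\dots,U_{M-1}$ separately. Let $a_l$ be its linear part in $U_l$, viewed as a functional on $(V_d,\|\cdot\|)$. The Efron–Stein inequality and (7) give

$$E\operatorname{Var}(Y|\mathcal F)\le\frac C\ell\sum_{l<M}E\|a_l\|^2.\tag{19}$$

Consider a term $(k,q)\ne(L,1)$ of $s$ with $q\ge l$. It contributes to $a_l$ the functional $v\mapsto\langle Z\,\Pi_{j_k}v,w\rangle$, where

$$Z=\frac{\bar\Psi_k^{(q)}(\widetilde\theta_k)}{q!}\prod_{l'\le q,\ l'\ne l}(U_{kl'}-\widetilde\theta_k).$$

The norm of this functional is at most $C\|Zw\|$. By (11), $|\bar\Psi_k^{(q)}|\le Ch_k^{1+\nu_1-q}$, including the case $q=1$, $k<L$. By (15) and (10), the norm of all these contributions together has root mean square at most

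$$C\sum_{k=0}^Lh_k^{\nu_1}\sum_{q\ge1}\frac{(4\eta M)^{q-1}}{q!}\le Cn^{-c}.$$

The remaining contribution occurs only for $l=1$. It is

$$\langle v,g\rangle+\langle G_{h_L}'(\widetilde\theta_L)v,w\rangle=\langle v-\mathcal B(\gamma v),g\rangle+\langle\{\gamma+G_{h_L}'(\widetilde\theta_L)\}v,w\rangle.$$

The first functional on the right has norm at most $Cn^{-c_1}$ by (18). For the second,

$$|\gamma+G_{h_L}'(\widetilde\theta_L)|\le C(h_L+|\widetilde\theta_L-f_0|)^{\nu_1},$$

which has root mean square at most $Cn^{-c}$ at every $x$, by (9) and (14). Thus (19) is at most $CMn^{-2c}/\ell\le C/\ell'$. Hence $U'$ is a $(d',\ell')$-estimator.

*Step 5: the local rule.* After $D$ steps we have a $(d_*,\ell_D)$-estimator $U$, with $cn\le\ell_D\le n/3$. Put

$$j=\min\{d_*,N^{1/(\beta+1)}\},\qquad T=\Pi_jU\cdot I\{\|\Pi_jU\|_{\mathcal H}\le n^{\alpha+\beta}\}.$$

On the event of Lemma 3, (a), (c) and (7) show that $\Pi_jU$ has conditional bias at most $Cj^{-\beta/2}$ and conditional total variance at most $Cj/n$. Also $E\|\Pi_jU\|_{\mathcal H}^2\le Cj^\alpha\le Cn^\alpha$. Truncation therefore adds at most $Cn^{-\beta}$ to the bias and to the mean squared error.

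The complementary event has probability at most $\exp(-n^{c_1})$. Its contribution is negligible, because $\|T\|\le Cn^{\alpha+\beta}$ always. Unconditionally,

$$E\|\bar f-f_0\|^2\le\|ET-f_0\|^2+\frac1mE\|T-f_0\|^2\le C\Big(j^{-\beta}+\frac jN\Big).$$

The choice of $j$ completes the proof. $\square$

Say that a sequence $m=m_N$ *permits the full-sample rate* if some local rules give $\|\bar f-f_0\|=O_p(\varepsilon(N))$ uniformly over $\mathcal P$.

**Corollary 1** *Let $K$ be given by (1), with $A$ as in Theorem 1.*

*(i) If $\nu<\beta$, then $m$ permits the full-sample rate if and only if $m=O(N^{\nu/(1+\nu)}\log N)$. For $\nu=1$, the condition is $m=O(\sqrt N\log N)$ for all $\alpha>1$ and $r\in[0,1/2]$.*

*(ii) If $\nu\ge\beta$, then $m\le N^b$ permits the rate when $b<\beta/(\beta+1)$, and $m\ge N^b$ does not when $b>\beta/(\beta+1)$.*

*The sufficiency statements hold for every kernel covered by Theorem 2.*

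**Proof.** The condition in (i) is equivalent to $(n\log n)^{1+\nu}\gtrsim N$. Theorem 2 gives sufficiency, and the second term in Theorem 1, with $a<1/(1+\nu)$, gives necessity. For (ii), apply Theorem 2 with a Hölder exponent just below $\beta$, and use the third term in Theorem 1 with $a$ small. $\square$

**Remark 2** *Markov's inequality turns Theorem 1 into a lower bound on the mean squared error. That bound also covers $\sum_jw_jT_j(D_j)$, with different rules and arbitrary fixed weights. Indeed, averaging this estimator over permutations of the subsamples does not increase its risk, and the result is $\bar f$ for the rule $T=\sum_jw_jT_j$.*

## 3 Some numerical comparisons

Table 1 evaluates the exponent of $N$ in the admissible number of machines. The entries come from the formulas, not from simulations. Lian's exponent is

$$\min\Big\{\frac{\alpha^2(2r+1)-(8r+2)\alpha+2r+1}{2\alpha^2(2r+1)+2\alpha},\ \frac{2\alpha r}{\alpha(2r+1)+1}\Big\}.$$

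Table 1: Exponents of $N$ in the number of machines, for the kernel (1).

| $\alpha$ | $r$ | Lian (2022), sufficient | Critical, $\nu=1$ | Critical, $\nu\ge\beta$ |
|---|---|---|---|---|
| 2 | 0 | 0 | 1/2 | 2/3 |
| 2 | 1/2 | no guarantee | 1/2 | 4/5 |
| 4 | 0 | 0 | 1/2 | 4/5 |
| 4 | 1/4 | 19/112 | 1/2 | 6/7 |
| 4 | 1/2 | 5/36 | 1/2 | 8/9 |
| 8 | 1/2 | 41/136 | 1/2 | 16/17 |

The rows with $\alpha=4$ correspond to second-order Sobolev spaces. With a Lipschitz error density, a smoother quantile function improves the learning rate but does not permit more machines. To pass the exponent $1/2$, the error density itself must be smoother.

## 4 Conclusion

For periodic Sobolev kernels and Lipschitz error densities, averaging can retain the full-sample rate with order $\sqrt N\log N$ machines, and no local estimator can do better. The same number is attainable for every kernel satisfying the sup-norm condition.

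The lower bound is a worst-case statement, and its difficult distributions depend on $N$. It does not cover nonlinear aggregation or further rounds of communication. The matching estimator differs from the Tikhonov estimator, uses the model parameters for tuning, and splits the local sample too heavily to be practical at moderate sizes. For $\nu\ge\beta$ we have determined the critical exponent, but the exact order of the threshold remains open.

## Appendix: Proof of Lemmas

**Proof of Lemma 1.** Let $T_j^*$ be independent copies of the $T_j$. Lévy's inequality for independent symmetric vectors $Y_j$ states that $P(\max_j\|Y_j\|>t)\le2P(\|\sum_jY_j\|>t)$ (Ledoux and Talagrand, 1991, Proposition 2.3). It gives

$$P\big(\max_j\|T_j-T_j^*\|>2m\delta\big)\le0.04.$$

By independence, $P(\|T_1-T_1^*\|>2m\delta)\le0.05/m$. By Fubini's theorem, some vector $v$ satisfies $P(\|T_1-v\|>2m\delta)\le0.05/m$. With positive probability, all the $T_j$ lie within $2m\delta$ of $v$ while their average lies within $\delta$ of $f$. Hence $\|v\|\le4m\delta$, and $P(\|T_1\|>6m\delta)\le0.05/m$.

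Let $Z$ be the average of the truncated vectors, so that $P(\|Z-f\|>\delta)\le0.06$. Let $\Sigma$ be the difference between $Z$ and an independent copy. Then $P(\|\Sigma\|>2\delta)\le0.12$.

The vector $\Sigma$ is a sum of independent symmetric vectors of norm at most $12\delta$. With $V=E\|\Sigma\|^2$, expanding the fourth power gives $E\|\Sigma\|^4\le3V^2+144\delta^2V$. If $V\ge144\delta^2$, the Paley–Zygmund inequality would give

$$P(\|\Sigma\|>2\delta)\ge(35/36)^2/4>0.2,$$

a contradiction. Thus $E\|Z-EZ\|^2\le72\delta^2$, and $\|Z-EZ\|\le12\delta$ with probability at least $1/2$. This event meets $\{\|Z-f\|\le\delta\}$, so $\|EZ-f\|\le13\delta$. $\square$

**Proof of Lemma 2.** Fix a smooth $g$ on $[0,1]$ that vanishes on $[0,1/2]$ and has $g(1)=1$. Let $w_i$ be the Fourier coefficients of the even trigonometric polynomial

$$W(t)=\sum_{k=0}^Mg(k/M)\binom Mk\sin^{2k}(t/2)\cos^{2(M-k)}(t/2),$$

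which has degree at most $M$. Only the terms with $2k>M$ are present, so $W$ vanishes to order greater than $M$ at zero. This gives the first property. The second is $W(\pi)=1$.

Finally, $W$ is the Bernstein polynomial of $g$ evaluated at $\sin^2(t/2)$. A Bernstein polynomial and its first two derivatives are bounded by $\|g\|_\infty$, $\|g'\|_\infty$ and $\|g''\|_\infty$, respectively. Hence $W$ and $W''$ are bounded independently of $M$, and Parseval's identity gives the third property. $\square$

**Proof of Lemma 3.** Put $\|f\|_{(j)}^2=\|f\|^2+j^{-\alpha}\|f\|_{\mathcal H}^2$. Condition (B2) implies

$$\|f\|_\infty\le C\|f\|_{\mathcal H},\qquad\|f\|_\infty\le A\sqrt j\,\|f\|_{(j)}.\tag{20}$$

In particular, (B1) gives $\|f_0\|_{\mathcal H}\le R'$ for a known $R'$.

Using $\lfloor n/3\rfloor$ observations, let $\check f$ minimize the empirical check loss over $\|f\|_{\mathcal H}\le R'$. By symmetrization, contraction and the bounded differences inequality, its excess risk is at most $Cn^{-1/4}$ with probability at least $1-e^{-c\sqrt n}$. The excess risk of $f$ equals $E\int_0^{f-f_0}\int_0^t\gamma(u|x)\,du\,dt$. By (B3) and (20), this is at least $c\|f-f_0\|^2$ on the ball. Together with (B2), this gives

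$$\|\check f-f_0\|\le Cn^{-1/8},\qquad\|\check f-f_0\|_\infty\le Cn^{-(1-1/\alpha)/8}.$$

Condition on such an $\check f$. With $b=n^{-\kappa/2}$ and the next $k=\lfloor n/3\rfloor$ observations, define

$$W_i=\frac{I\{|y_i-\check f(x_i)|\le b\}}{2b},\qquad\widehat{\mathcal L}f=\frac1k\sum_{i=1}^kW_if(x_i)K(x_i,\cdot).$$

By (B3), $|E[W|x]-\gamma(x)|\le Cn^{-c}$ and $E[W^2|x]\le C/b$.

We use the operator Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017) in the following form. Let $Y_i$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le u$ and $EY_i^2\preceq V$, where $\|V\|\le v$ and $\operatorname{tr}V\le\varrho v$ for some $\varrho\ge1$. Then

$$P\Big(\Big\|\frac1k\sum_{i=1}^kY_i\Big\|>t\Big)\le C\varrho\exp\Big(-\frac{ckt^2}{v+ut}\Big).$$

In the Hilbert space $(\mathcal H,\|\cdot\|_{(d_*)})$, evaluation at $x$ is represented by a vector $e_x$ of squared norm at most $Cd_*$, by (20). The operator $E[e_x\otimes e_x]$ has norm at most $1$ and trace at most $Cd_*$. Apply the inequality to the centered operators $W_i\,e_{x_i}\otimes e_{x_i}$, with $u=v=Cd_*/b$, $\varrho=Cd_*$ and $t=n^{-\kappa/8}$. Outside an event of probability at most $Cd_*\exp(-cn^{\kappa/4})$,

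$$|\langle f,g\rangle_*-\langle\gamma f,g\rangle|\le Cn^{-c}\|f\|_{(d_*)}\|g\|_{(d_*)}\qquad(f,g\in\mathcal H).\tag{21}$$

For $v\in V_j$ we have $j^{-\alpha}\|v\|_{\mathcal H}^2\le\|v\|_*^2$. Hence (21) gives $\|v\|_*\asymp\|v\|\asymp\|v\|_{(j)}$, and then (b). The sup-norm bound in (a) follows from (20). It implies that an $L^2$-orthonormal basis $(v_i)$ of $V_j$ satisfies $\sum_iv_i(x)^2\le Cj$, and integration bounds the dimension.

For (c), put $\lambda=j^{-\alpha}$. Since $\langle\mathcal Lf,f\rangle_{\mathcal H}=\|f\|^2$, (21) gives $\mathcal L\preceq C(\widehat{\mathcal L}+\lambda)$ on $\mathcal H$. The map $t\mapsto t^{2r}$ is operator monotone because $2r\le1$, so $\mathcal L^{2r}\preceq C(\widehat{\mathcal L}+\lambda)^{2r}$. On the range of $I-\Pi_j$ we have $\widehat{\mathcal L}\preceq\lambda$. By (B1), therefore,

$$\|(I-\Pi_j)f_0\|_{\mathcal H}\le C\lambda^r,\qquad\|(I-\Pi_j)f_0\|_{(j)}\le C\lambda^{r+1/2}=Cj^{-\beta/2}.$$

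Together with (20), this proves (c). Finally, (a) and (21) give

$$\|\Pi_j(\check f-f_0)\|\le C\|\check f-f_0\|_*\le C\|\check f-f_0\|_{(d_*)}\le C\big(n^{-1/8}+d_*^{-\alpha/2}\big).$$

Taking $c_1$ small enough gives (d) and the stated probability. $\square$
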